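\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=23mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\NP}{\mathtt{NP}}
\newcommand{\SigmaTwo}{\Sigma_2^p}

\title{The Core of Graphical One-Sided Markets:\\ Two Sharp Thresholds for Exchange Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a symmetric graphical one-sided market, an agent values her own item and also gains from friends who hold adjacent items. Massand and Simon conjectured that such a market always has a core-stable allocation. We refute this conjecture with four agents, and we determine how large an exchange cost is needed to restore the core.

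Fix a rational $\theta \ge 0$, and let every agent who trades pay $\theta$ times the total weight of her friendships. If $\theta < 1/3$, which includes the market without costs, deciding whether a core-stable allocation exists is $\SigmaTwo$-complete, even when each agent has at most one friend. If $1/3 \le \theta < 1$, a core-stable allocation always exists, but finding one is $\NP$-hard. If $\theta \ge 1$, one can be found in polynomial time. Both positive results extend to arbitrary, possibly negative, individual costs, provided that every permissible exchange pays at least the same total to the mediator.
\end{abstract}

\section{Introduction}
The core is a basic solution concept for the allocation of indivisible items. An allocation is core-stable if no group of agents can trade items among themselves so that all of them gain. When agents care only about their own items, such an allocation exists and is easy to compute \cite{SS74}. Someone who chooses a house or an office, however, also cares about who is next door. Massand and Simon \cite{MS19} modeled this by a \emph{graphical one-sided market}, in which two friends receive a bonus when their items are adjacent.

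For symmetric friendships, Massand and Simon proved that some allocation is stable against all exchanges between two agents. They stated their belief that a core-stable allocation exists as well and asked, should this fail, for the largest coalition size against which stability can be guaranteed. Ishizuka \cite{Ish23} added a mediator who charges \emph{exchange costs}, and constructed a market that has no $6$-stable allocation. His construction relies on negative costs: some agents are paid to trade, so they are always willing to do so. He left open both the existence of $k$-stable allocations for $k \in \{3,4,5\}$ and the existence of core-stable allocations without costs.

This paper answers these questions. The core can be empty without any costs, and moderate positive costs restore it. We find the exact cost level at which a core-stable allocation is guaranteed to exist and, assuming $\mathtt{P} \neq \NP$, the exact level at which one can be computed efficiently. The two levels are different.

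\subsection{Our Contributions}
A cost has to be measured against the strength of the externalities. Let $W_i$ be the total weight of the friendships of agent $i$. In a \emph{$\theta$-commission market}, she pays $\theta W_i$ whenever she trades. This is a special case of the model of \cite{Ish23}, and $\theta = 0$ gives the symmetric model of \cite{MS19} with positive weights. Our main result, Theorem~\ref{thm:main}, is the following classification for every fixed rational $\theta$.

\begin{center}
\begin{tabular}{lll}
\toprule
Commission & Core-stable allocation & Complexity \\
\midrule
$0 \le \theta < 1/3$ & may not exist & existence is $\SigmaTwo$-complete \\
$1/3 \le \theta < 1$ & always exists & finding one is $\NP$-hard \\
$\theta \ge 1$ & always exists & one is found in polynomial time \\
\bottomrule
\end{tabular}
\end{center}

In the first regime, a market of two couples with identical valuations already has no $3$-stable allocation. Hence two is the largest coalition size against which stability can be guaranteed. Deciding the existence of a $k$-stable allocation is $\NP$-complete for every fixed $k \ge 3$. This result and the $\SigmaTwo$-completeness hold for agent graphs of maximum degree one with uniform weights. For $\theta = 0$, we also give a market with an empty core in which all valuations are zero.

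In the second regime, every sequence of blocking exchanges terminates. The hardness result there shows that the simple algorithm of the third regime, which ignores friendships altogether, has the best possible worst-case guarantee unless $\mathtt{P} = \NP$.

\subsection{Related Works}
The closest works are \cite{MS19} and \cite{Ish23}. Both prove that finding a $2$-stable allocation is $\mathtt{PLS}$-complete. The former also proves that deciding the existence of a $2$-stable allocation is $\NP$-complete for \emph{asymmetric} friendships. The latter proves that checking $k$-stability is $\mathtt{coNP}$-complete when $k$ is part of the input, and that a maximum weight matching is core-stable when there are no externalities. Pairwise exchanges have also been studied in matching with peer effects \cite{BLCHW11} and in seat arrangement \cite{BHJOOZ20}, which corresponds to zero valuations. Elkind, Patel, Tsang, and Zick \cite{EPTZ20} study welfare and truthfulness when every agent has at most one friend.

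In coordination games on graphs, strong equilibria need not exist \cite{AKRSS17}. Rahn and Sch\"afer \cite{RS15} use social welfare as a potential to obtain multiplicative $2$-approximate strong equilibria in polymatrix coordination games. Our existence proof is a potential argument of the same kind, with a potential that lies strictly between theirs and that of \cite{MS19}. Lower bounds for these games do not transfer directly to markets. A player may change her strategy on her own, whereas an agent in a market needs trading partners who also gain. The main difficulty in our constructions is to supply such partners without paying them.

Core non-emptiness is known to be $\SigmaTwo$-complete for additive hedonic games \cite{Woe13} and fractional hedonic games \cite{ABBHOP19}. Our reductions borrow several known devices. We attach a small unstable instance that must be neutralized, as in \cite{RS15}, and we represent a player by a block of items and dummy agents, as in \cite{Ish23}. We add trivial constraints to obtain expansion, as in \cite{Din07}, and we prune an expander in the manner of \cite{Upf94}.

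\section{Preliminaries}
For a positive integer $n$, let $[n] = \{1, \dots, n\}$.

\subsection{Graphical One-Sided Markets and Commissions}
We use the model of \cite{Ish23}. A \emph{market} has a set $N$ of agents and a set $A$ of items, with $|N| = |A|$. The \emph{agent graph} $(N, \tau)$ and the \emph{item graph} $(A, \lambda)$ are simple undirected graphs, and each edge $e \in \tau$ has a weight $w(e) > 0$. Agent $i$ has a valuation $v_i \colon A \to \mathbb{R}_{\ge 0}$ and a cost function $c_i \colon A \times A \to \mathbb{R}$. She pays $c_i(a,b)$ to the mediator when she gives up $a$ and receives $b$.

An \emph{allocation} is a bijection $\pi \colon N \to A$. It \emph{realizes} an edge $\{i,j\} \in \tau$ if $\{\pi(i), \pi(j)\} \in \lambda$. The utility $u_i(\pi)$ is $v_i(\pi(i))$ plus the total weight of the realized edges at $i$.

A \emph{coalitional exchange} $(X, \mu)$ consists of a non-empty set $X \subseteq N$ and a permutation $\mu$ of $X$ without fixed points. It turns $\pi$ into the allocation $\pi'$ with $\pi'(i) = \pi(\mu(i))$ for $i \in X$ and $\pi'(i) = \pi(i)$ otherwise. Its \emph{total cost} is $\sum_{i \in X} c_i(\pi(i), \pi'(i))$, and it is \emph{permissible} if this sum is non-negative. A permissible exchange \emph{blocks} $\pi$ if
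\[
u_i(\pi') - u_i(\pi) > c_i(\pi(i), \pi'(i)) \qquad \text{for every } i \in X.
\]
An allocation is \emph{$k$-stable} if no exchange with $|X| \le k$ blocks it, and \emph{core-stable} if no exchange blocks it.

Let $W_i$ be the total weight of the edges of $\tau$ at $i$, and let $W(X) = \sum_{i \in X} W_i$. A \emph{couple} is a component of the agent graph with two agents, who are each other's \emph{partners}. An isolated agent is called \emph{single}.

\begin{definition}
Let $\theta \ge 0$. A market is a \emph{$\theta$-commission market} if $c_i(a,b) = \theta W_i$ for all agents $i$ and all items $a \neq b$. A market with arbitrary cost functions has \emph{margin at least $\theta$} if, under every allocation, every permissible exchange $(X, \mu)$ has total cost at least $\theta W(X)$.
\end{definition}

In a $\theta$-commission market, all exchanges are permissible and the margin is at least $\theta$.

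\subsubsection{Computational Problems}
The rational number $\theta$ and the integer $k$ are fixed. An input is a $\theta$-commission market with integer weights and valuations. The problems \textsc{Exist Core-Stable Allocation} and \textsc{Exist $k$-Stable Allocation} ask whether the market has an allocation of the respective kind. The problem \textsc{Find Core-Stable Allocation} asks for a core-stable allocation.

\subsection{Constraint Graphs}
A \emph{constraint graph} has a vertex set $V$, a finite alphabet $\Sigma$, and a symmetric weight matrix $\omega \colon V \times V \to \mathbb{Z}_{\ge 0}$ with zero diagonal. The pairs of positive weight are its edges, and each edge has a set of allowed label pairs. The \emph{value} of a labeling $V \to \Sigma$ is the fraction of the total weight carried by the edges that it satisfies. The value of the graph is the maximum value of a labeling. The graph is \emph{$D$-regular} if every row of $\omega$ sums to $D$.

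\subsection{Complexity Classes}
The class $\SigmaTwo$ consists of the languages $\{s : \exists x\, \forall y\, R(s,x,y)\}$, where $x$ and $y$ have polynomial length and $R$ is decidable in polynomial time. The following problem is $\SigmaTwo$-complete \cite{Sto76}: given a $3$-CNF formula $\varphi(x,y)$, decide whether $\varphi(x, \cdot)$ is unsatisfiable for some assignment $x$. We call a search problem $\NP$-hard if \textsc{Sat} can be decided in polynomial time with one call to any procedure that solves it.

\section{Main Results}

\begin{theorem}\label{thm:main}
Fix a rational $\theta \ge 0$, and consider $\theta$-commission markets.
\begin{enumerate}[label=(\arabic*)]
\item If $\theta < 1/3$, then \textsc{Exist Core-Stable Allocation} is $\SigmaTwo$-complete.
\item If $1/3 \le \theta < 1$, then every market has a core-stable allocation, and \textsc{Find Core-Stable Allocation} is $\NP$-hard.
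\item If $\theta \ge 1$, then every market has a core-stable allocation, and one can be found in polynomial time.
\end{enumerate}
\end{theorem}

Part (1) follows from Theorem~\ref{thm:sigma}, part (2) from Theorems~\ref{thm:exist} and~\ref{thm:search}, and part (3) from Theorem~\ref{thm:poly}.

\subsection{Non-Existence of Core-Stable Allocations below One Third}
We begin with a counterexample to the conjecture of Massand and Simon.

\begin{theorem}\label{thm:four}
For every $0 \le \theta < 1/3$, there is a $\theta$-commission market with four agents and identical valuations that has no $3$-stable allocation.
\end{theorem}
\begin{proof}
The agents form two couples, each of weight $3$. The items are $a, h, h', \ell$, and the item graph has the two edges $\{h, \ell\}$ and $\{h', \ell\}$. The common valuation is
\[
v(a) = 5, \qquad v(h) = v(h') = 3, \qquad v(\ell) = 1.
\]
Utilities are integers and the commission is $3\theta < 1$. Hence an exchange blocks if it strictly increases the utility of every participant. Consider any allocation. Let $x$ be the holder of $a$, and let $x'$ be her partner.

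Suppose that $x'$ holds $\ell$, so that the other couple holds $h$ and $h'$. Let $x'$ swap with the holder of $h$. The utility of $x'$ rises from $1$ to $3$, and that of the other agent rises from $3$ to $1 + 3 = 4$.

Otherwise, by symmetry, $x'$ holds $h$, and the other couple holds $\ell$ and $h'$. Let $y$ be the holder of $\ell$. Give $h$ to $x$, give $\ell$ to $x'$, and give $a$ to $y$. The utilities of $x, x', y$ rise from $5, 3, 4$ to $6, 4, 5$.
\end{proof}

This example can be used to control the stable allocations of a much larger market.

\begin{theorem}\label{thm:sigma}
Fix a rational $0 \le \theta < 1/3$. For $\theta$-commission markets, \textsc{Exist Core-Stable Allocation} is $\SigmaTwo$-complete, and \textsc{Exist $k$-Stable Allocation} is $\NP$-complete for every fixed $k \ge 3$. Both statements hold even if the agent graph has maximum degree one, all weights equal $3$, and all valuations lie in $\{0, 1, \dots, 11\}$.
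\end{theorem}
\begin{proof}[Proof sketch]
Appendix~\ref{app:sigma} contains the full argument.

We add the four agents of Theorem~\ref{thm:four} to a market that encodes a formula. These four agents are stable only if they hold a designated item $b$ in place of $\ell$, yet they are willing to give $b$ away for any other item. Thus $b$ is an outside option for everybody else, and this option rules out all unintended allocations. Each remaining allocation encodes an assignment to the existential variables. A blocking exchange has to follow a path through one gadget for each variable and one for each clause. Partners gain only by moving together, so the path must make consistent choices in these gadgets.
\end{proof}

The conjecture remains false when agents care about nothing but their neighbors. This is the setting of seat arrangement with symmetric non-negative preferences.

\begin{theorem}\label{thm:uniform}
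There is a market with $22$ agents, zero valuations, and zero exchange costs that has no $6$-stable allocation.
\end{theorem}

The market and its analysis are given in Appendix~\ref{app:uniform}.

\subsection{Existence of Core-Stable Allocations from One Third On}
Let $C \subseteq N$ be a union of components of the agent graph. Let $E_C(\pi)$ be the total weight of the edges inside $C$ that $\pi$ realizes, and define
\[
\Psi_C(\pi) = \sum_{i \in C} v_i(\pi(i)) + \frac{4}{3}\, E_C(\pi).
\]
For $C = N$, replacing $4/3$ by $1$ gives half of the potential used in \cite{MS19, Ish23}, and replacing it by $2$ gives the social welfare. The total gain of a coalition counts an edge on its boundary once and an edge in its interior twice. The coefficient $4/3$ balances the two resulting errors.

\begin{lemma}\label{lem:potential}
If an exchange $(X, \mu)$ turns $\pi$ into $\pi'$, then
\[
\sum_{i \in X \cap C} \bigl(u_i(\pi') - u_i(\pi)\bigr) \le \Psi_C(\pi') - \Psi_C(\pi) + \frac{1}{3}\, W(X \cap C).
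\]
\end{lemma}
\begin{proof}
Put $Y = X \cap C$. For $r \in \{1,2\}$, let $w_r$ be the total weight of the edges with exactly $r$ endpoints in $Y$, and let $\Delta_r$ be the change in the realized weight of these edges. Then $|\Delta_r| \le w_r$ and $W(Y) = w_1 + 2w_2$. Let $\Delta_0$ be the change in the total valuation of $Y$.

The left-hand side equals $\Delta_0 + \Delta_1 + 2\Delta_2$, and $\Psi_C$ changes by $\Delta_0 + \frac{4}{3}(\Delta_1 + \Delta_2)$. The first quantity minus the second is
\[
-\frac{1}{3}\Delta_1 + \frac{2}{3}\Delta_2 \le \frac{1}{3}(w_1 + 2w_2) = \frac{1}{3}\, W(Y). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exist}
In a market with margin at least $1/3$, every sequence of blocking exchanges is finite. In particular, such a market has a core-stable allocation.
\end{theorem}
\begin{proof}
The total gain in a blocking exchange $(X, \mu)$ exceeds its total cost, which is at least $W(X)/3$. By Lemma~\ref{lem:potential} with $C = N$, the exchange strictly increases $\Psi_N$. There are finitely many allocations.
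\end{proof}

\begin{remark}
The social welfare of any allocation $\pi$ lies between $\Psi_N(\pi)$ and $\frac{3}{2}\Psi_N(\pi)$. A maximizer of $\Psi_N$ therefore attains at least two thirds of the optimal welfare. It is core-stable for all cost functions with margin at least $1/3$ simultaneously.
\end{remark}

The existence proof does not give an efficient algorithm, and the next theorem shows that none should be expected until the commission is three times as large.

\begin{theorem}\label{thm:search}
For every fixed rational $1/3 \le \theta < 1$, the problem \textsc{Find Core-Stable Allocation} is $\NP$-hard for $\theta$-commission markets, even if weights and valuations are polynomially bounded.
\end{theorem}
\begin{proof}[Proof sketch]
Appendix~\ref{app:search} contains the full argument.

We start from an expanding constraint graph whose value is either $1$ or very small. Each vertex is represented by a leader, whose item encodes a label. Suppose that the graph has value $1$ but the current labeling is poor. By expansion, there is a set of leaders each of whom gains almost her entire weighted degree if they all switch to the correct labels.

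The items that they need are held by dummy agents, who must also gain almost their entire weighted degrees, whatever the current allocation is. To arrange this, we take three copies of the construction in cyclic order. The only friend of a dummy agent is the corresponding leader in the next copy. Items carry a few extra bits, which three corresponding leaders can always choose so that each of their trading partners goes from an unrealized friendship to a realized one.
\end{proof}

\subsection{Polynomial-Time Computability}
The first algorithm below is the one that Ishizuka \cite{Ish23} uses for markets without externalities. The second lets friends choose together, in the spirit of \cite{EPTZ20}. It shows that, for agent graphs of maximum degree one, the complexity drops directly from $\SigmaTwo$-complete to polynomial at $\theta = 1/3$.

\begin{theorem}\label{thm:poly}
A core-stable allocation can be found in polynomial time in each of the following cases.
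\begin{enumerate}[label=(\alph*)]
\item The market has margin at least $1$.
\item The market is a $\theta$-commission market with $\theta \ge 1/3$, and the components of its agent graph have size at most a fixed constant.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Compute an allocation that maximizes $\sum_{i} v_i(\pi(i))$ by bipartite matching \cite{Kuh55}. An exchange $(X, \mu)$ cannot increase the total valuation of $X$, so the total gain of $X$ is at most $W(X)$. A blocking exchange would have a total gain greater than $W(X)$.

(b) Process the components in any order. Give each component $C$ an assignment of remaining items that maximizes $\Psi_C$, found by enumeration. Suppose that $(X, \mu)$ blocks the result, and let $C$ be the first component that meets $X$. All items held by $X$ were available when $C$ was processed. Each $i \in X \cap C$ gains more than $W_i/3$, so the exchange strictly increases $\Psi_C$ by Lemma~\ref{lem:potential}. This contradicts the choice made for $C$.
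\end{proof}

\section{Conclusions}
Symmetric friendships guarantee stability against pairs, but not against triples. A commission of one third of the weighted degree guarantees stability against all coalitions, and no smaller rate does. Unless $\mathtt{P} = \NP$, efficient computation in general markets requires the full weighted degree.

Two questions remain. First, for $1/3 \le \theta < 1$, finding a core-stable allocation is $\NP$-hard, and it can be done with an $\NP$ oracle by maximizing $\Psi_N$. We have not identified a class for which this problem is complete. Second, our sharp lower bounds use non-zero valuations. Theorem~\ref{thm:uniform} shows that the core can be empty without them, but we do not know the two thresholds in that case.

\appendix

\section{Proof of Theorem \ref{thm:sigma}}\label{app:sigma}
Whether a given exchange blocks a given allocation can be checked in polynomial time. This gives membership in $\SigmaTwo$ and, for fixed $k$, in $\NP$.

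All markets in this appendix have integer utilities and satisfy $W_i \in \{0,3\}$. Since $3\theta < 1$, an exchange blocks if and only if it strictly increases the utility of every participant.

\subsection{Creating an Outside Option}
An \emph{inner market} has a set $N_0$ of agents and a set $A_0 \cup \{b\}$ of items, where $|A_0| = |N_0|$ and $b \notin A_0$. Its agents are singles and couples of weight $3$. Its item graph is arbitrary, and its valuations are integers that are at least $4$. Utilities are defined as usual for every injection $N_0 \to A_0 \cup \{b\}$.

An \emph{inner allocation} is a bijection $\rho \colon N_0 \to A_0$. An \emph{improvement} of $\rho$ is an injection $\rho' \colon N_0 \to A_0 \cup \{b\}$, different from $\rho$, under which every agent whose item changes has strictly higher utility. We call $\rho$ \emph{acceptable} if no agent gains by moving alone to $b$. An inner allocation without improvements is acceptable.

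The \emph{completion} of an inner market is the following market. Add three \emph{special} items $a, h, h'$, and join $h$ and $h'$ to every item of $A_0$. Inner agents value the special items at $0$. Add four \emph{guards}, who form two couples of weight $3$ and have the valuation
\[
v(a) = 5, \qquad v(h) = v(h') = 3, \qquad v(c) = 1 \quad (c \in A_0), \qquad v(b) = 0.
\]

\begin{lemma}\label{lem:guards}
The completion has a core-stable allocation if and only if some inner allocation has no improvement. If the completion has a $3$-stable allocation, then some inner allocation is acceptable.
\end{lemma}
\begin{proof}
Let $\pi$ be $3$-stable. We first show that the guards hold all special items. An inner agent who holds a special item has utility at most $3$, so she gains by swapping it for any non-special item. It therefore suffices to find a guard with a non-special item who also gains from the swap.

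Suppose that an inner agent holds $a$. Some guard holds a non-special item and has utility at most $4$. With $a$, she has utility $5$. Hence a guard holds $a$.

Suppose that an inner agent holds $h$; the case of $h'$ is symmetric. If a couple of guards holds two non-special items, then one of these lies in $A_0$. The partner of its holder has utility at most $4$ and obtains $6$ with $h$. Otherwise, one couple of guards holds $a$ and the other holds $h'$. The partner of the holder of $a$ then has a non-special item and utility at most $1$, and she obtains $3$ with $h$. Hence the guards hold $a, h, h'$.

If their fourth item belonged to $A_0$, the guards and their items would form the market of Theorem~\ref{thm:four}, and at most three of them would block. So their fourth item is $b$, and $\pi$ restricts to an inner allocation $\rho$.

The guard who holds $b$ has utility $0$ and gains from any item of $A_0$. An improvement of $\rho$ that does not use $b$ is itself a blocking exchange. An improvement that uses $b$ vacates exactly one item of $A_0$, and giving that item to this guard yields a blocking exchange with one more participant. Thus $\rho$ is acceptable, and it has no improvement if $\pi$ is core-stable.

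Conversely, suppose that $\rho$ has no improvement. Extend it by giving $a, h, h', b$ to the guards. Inner agents have utility at least $4$, so none of them receives a special item in a blocking exchange. A blocking exchange that involved an inner agent would therefore restrict to an improvement of $\rho$. An exchange among guards preserves the total utility of its participants, because their valuations are identical and their four items are pairwise non-adjacent. So no exchange blocks.
\end{proof}

\subsection{Encoding a Formula}
Let $\varphi$ be a $3$-CNF formula with variables $z_1, \dots, z_n$ and clauses $C_1, \dots, C_m$, where $n, m \ge 1$. Some variables are designated as \emph{existential}.

We first build an auxiliary acyclic digraph $H$. It has vertices $s_0, \dots, s_{n+m}$, a vertex $t_L$ for each of the $2n$ literals $L$, and four vertices $e_o, e'_o, f_o, f'_o$ for each occurrence $o$ of a literal in a clause. Its arcs are as follows.
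\begin{itemize}
\item For each literal $L \in \{z_i, \neg z_i\}$, with occurrences $o_1, \dots, o_r$ (possibly $r = 0$), there is a \emph{branch}
\[
s_{i-1} \to e_{o_1} \to e'_{o_1} \to \dots \to e_{o_r} \to e'_{o_r} \to t_L \to s_i.
\]
\item For each occurrence $o$ in $C_j$, there are arcs $s_{n+j-1} \to f_o \to f'_o \to s_{n+j}$. There is also an arc $f'_o \to f_{o'}$ for each later occurrence $o'$ in $C_j$.
\end{itemize}
A directed path from $s_0$ to $s_{n+m}$ thus amounts to a choice of one literal for each variable and a non-empty set of occurrences in each clause.

The set $A_0$ consists of the vertices of $H$ and one more item $e_*$. Each inner agent has \emph{homes} and \emph{targets}.
\begin{itemize}
\item For each occurrence $o$, there is a couple $\{p_o, q_o\}$. Agent $p_o$ has home $e_o$ and target $e'_o$. Agent $q_o$ has home $f_o$ and target $f'_o$.
\item There is a couple $\{p_*, q_*\}$. Agent $p_*$ has home $e_*$ and target $b$. Agent $q_*$ has home $s_{n+m}$ and target $s_0$.
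\item Each of the items $s_0, \dots, s_{n+m-1}$, $e'_o$, and $f'_o$ is the home of one single agent. Her targets are the out-neighbors of that item in $H$.
\item For each variable $z_i$, two single agents share the two homes $t_{z_i}$ and $t_{\neg z_i}$. If $z_i$ is not existential, both have the target $s_i$. If $z_i$ is existential, one has the target $s_i$, and the other, called the \emph{keeper}, has no target.
\end{itemize}
We have $|N_0| = |A_0|$. The inner item graph joins the two targets of each couple, so its edges are the pairs $\{e'_o, f'_o\}$ and the pair $\{b, s_0\}$. In particular, the home of every member of a couple is isolated in this graph. The valuations are
\[
v_i(c) = \begin{cases}
11 & \text{if $i$ is single and $c$ is a target of $i$,}\\
10 & \text{if $c$ is a home of $i$,}\\
9 & \text{if $c = b$ and $i \neq p_*$,}\\
8 & \text{if $i$ belongs to a couple and $c$ is her target,}\\
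4 & \text{otherwise.}
\end{cases}
\]

An inner allocation $\rho$ is \emph{resting} if every agent holds a home. It then defines an assignment $x(\rho)$ to the existential variables: a literal $L$ of such a variable is true if the keeper does not hold $t_L$. Every assignment arises in this way.

A \emph{rotation} of a resting allocation is a coalitional exchange among inner agents other than $p_*$ in which every participant receives a target and, for each occurrence $o$, agent $p_o$ participates if and only if $q_o$ does.

\begin{claim}\label{cl:rotation}
Every rotation involves $q_*$. A resting allocation $\rho$ has a rotation if and only if $x(\rho)$ extends to a satisfying assignment of $\varphi$.
\end{claim}
\begin{proof}
Every participant of a rotation other than $q_*$ moves along an arc of $H$. Since $H$ is acyclic, every cycle of the exchange contains $q_*$. The rotation is therefore a single cycle, formed by a directed path from $s_0$ to $s_{n+m}$ and the move of $q_*$.

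Make a literal true if the path uses its branch. Keepers do not participate, so this assignment extends $x(\rho)$. For each clause, the path contains $f_o$ for some occurrence $o$ in that clause. Then $q_o$ participates, and hence so does $p_o$. Thus $e_o$ lies on the path, and $o$ is an occurrence of a true literal.

Conversely, take a satisfying assignment that extends $x(\rho)$. Consider the path that uses the branches of the true literals and, in each clause, exactly the occurrences of true literals. It contains no item of a keeper, and it contains $e_o$ if and only if it contains $f_o$. Together with the move of $q_*$, it gives a rotation.
\end{proof}

\begin{claim}\label{cl:acceptable}
Every acceptable inner allocation is resting.
\end{claim}
\begin{proof}
Let $\rho$ be acceptable. An item of value $4$ gives utility at most $7$, whereas $b$ gives at least $8$. So every agent holds a home or a target. In particular, $p_*$ holds $e_*$, because $b$ is not allocated. If a member of a couple held her target while her partner was at home, she would have utility $8$. She would not be $p_*$, so $b$ would give her at least $9$. Hence partners either both hold homes or both hold targets, and $q_*$ is at home.

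There is a resting allocation $\rho_0$ that agrees with $\rho$ on all agents who hold a home. Indeed, the only agents who share homes are pairs of agents with two common homes. If $\rho \neq \rho_0$, then $\rho$ arises from $\rho_0$ by a rotation without $q_*$, contrary to Claim~\ref{cl:rotation}.
\end{proof}

\begin{claim}\label{cl:improvement}
A resting allocation has an improvement if and only if it has a rotation.
\end{claim}
\begin{proof}
Every agent has utility $10$ in a resting allocation. Given a rotation, perform it and also move $p_*$ to $b$. Every agent who moves then has utility $11$, so this is an improvement.

Conversely, consider an improvement. A single agent who moves must receive a target. A member of a couple who moves must receive her target or $b$, and this item must be adjacent to the item of her partner. Her partner's home is isolated, so the partner also moves, to her own target or to $b$. The only neighbor of $b$ is $s_0$, and $q_*$ is the only agent with target $s_0$. It follows that both partners receive their targets.

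In particular, $p_*$ is not the only agent who moves, nobody else receives $b$, and nobody moves to $e_*$. The agents other than $p_*$ who move therefore permute their own items, and they form a rotation.
\end{proof}

By the three claims, some inner allocation has no improvement if and only if some assignment to the existential variables has no satisfying extension. By Lemma~\ref{lem:guards}, this is equivalent to the existence of a core-stable allocation in the completion. The completion is computable in polynomial time and satisfies the restrictions in the theorem. This proves $\SigmaTwo$-hardness.

\subsection{Coalitions of Bounded Size}
Fix $k \ge 3$. Given a $3$-CNF formula $\varphi$, build the inner market above without existential variables. Delete the agent $p_*$, the item $e_*$, and the edge $\{b, s_0\}$. The agent $q_*$ is now single. Let her value $s_0$ at $11$, the item $b$ at $9$, and all other items, including her home, at $4$. Resting allocations and rotations are defined as before. Claim~\ref{cl:rotation} does not depend on valuations and remains true.

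Suppose that the completion has a $k$-stable allocation. By Lemma~\ref{lem:guards}, there is an acceptable inner allocation $\rho$. It gives $s_0$ to $q_*$. As in Claim~\ref{cl:acceptable}, all other agents hold homes or targets, and partners either both hold homes or both hold targets. So $\rho$ arises from a resting allocation by a rotation, and $\varphi$ is satisfiable.

Conversely, suppose that $\varphi$ is satisfiable, and let $\rho$ be the result of a rotation. Its participants, including $q_*$, have utility $11$. This is the maximum possible in the inner market, since $b$ and the homes of members of couples are isolated. Every other agent is at home with utility $10$ and can gain only by receiving a target. An improvement of $\rho$ would therefore permute items along arcs of $H$, which is impossible because $H$ is acyclic. By Lemma~\ref{lem:guards}, the completion has a core-stable allocation, which is in particular $k$-stable. This proves $\NP$-hardness. \qed

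\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}
Let $\mathcal{B}$ be the family of complements of the seven lines of the Fano plane on $[7]$. Each set in $\mathcal{B}$ has four points, each point lies in four sets, and each pair of points lies in two sets.

The $22$ items are $a$, the items $g_i$ and $h_i$ for $i \in [7]$, and the items $\ell_B$ for $B \in \mathcal{B}$. The item graph has the edges $\{a, g_i\}$ and $\{g_i, h_i\}$ for all $i$, and the edges $\{h_i, \ell_B\}$ for $i \in B$. The degrees of $a, h_i, \ell_B, g_i$ are $7, 5, 4, 2$, respectively. We call the items $h_i$ and $\ell_B$ \emph{outer}.

The agent graph is complete. It has two distinguished agents $x, y$ and twenty ordinary agents. The edge $\{x,y\}$ has weight $28$, an edge between a distinguished and an ordinary agent has weight $8$, and all other edges have weight $1$. Consequently:
\begin{itemize}
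\item a distinguished agent with item $c$ has utility $8 \deg(c)$, plus $20$ if $x$ and $y$ hold adjacent items;
\item an ordinary agent with item $c$ has utility $\deg(c) + 7r$, where $r$ is the number of neighbors of $c$ held by $x$ or $y$.
\end{itemize}

The table gives a blocking exchange for every pair of items that $x$ and $y$ can hold. In a cycle $(c_1\, c_2 \cdots c_s)$, the holder of each item receives the next one, and the holder of $c_s$ receives $c_1$. The last column lists the old and new utilities of these holders in the same order, with those of $x$ and $y$ in bold. The indices $i$ and $k$ are distinct, and $c, c'$ denote outer items.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
Items of $x, y$ & Exchange & Choice & Utilities \\
\midrule
$a, g_i$ & $(g_i\, h_k)$ & & $\mathbf{36 \to 40}$, $5 \to 9$ \\[2pt]
$a, h_i$ & $(a\, h_i\, \ell_B\, h_k)$ & $i, k \in B$ & $\mathbf{56 \to 60}$, $\mathbf{40 \to 52}$, $11 \to 12$, $5 \to 7$ \\[2pt]
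$a, \ell_B$ & $(\ell_B\, h_i\, g_i)$ & $i \in B$ & $\mathbf{32 \to 40}$, $12 \to 16$, $9 \to 11$ \\
\midrule
$g_i, g_k$ & $(g_i\, h_i\, \ell_B)$ & $i, k \in B \cap B'$, & $\mathbf{16 \to 40}$, $12 \to 18$, $4 \to 9$ \\
 & and $(g_k\, h_k\, \ell_{B'})$ & $B \neq B'$ & $\mathbf{16 \to 40}$, $12 \to 18$, $4 \to 9$ \\[2pt]
$g_i, h_i$ & $(g_i\, a)$ & & $\mathbf{36 \to 56}$, $14 \to 16$ \\[2pt]
$g_i, c$ with $c \neq h_i$ & $(c\, a\, g_k)$ & $h_k \neq c$, & $\mathbf{({\le}40) \to 56}$, $14 \to 16$, $2 \to ({\ge}4)$ \\
 & and $(g_i\, h_k)$ & $\{h_k, c\} \notin \lambda$ & $\mathbf{16 \to 40}$, $5 \to 9$ \\
\midrule
$h_i, \ell_B$ with $i \in B$ & $(\ell_B\, a)$ & & $\mathbf{52 \to 56}$, $7 \to 11$ \\[2pt]
$c, c'$ non-adjacent & $(c\, a\, g_k)$ & $h_k \notin \{c, c'\}$ & $\mathbf{({\le}40) \to 56}$, $7 \to 9$, $2 \to ({\ge}4)$ \\
\bottomrule
\end{tabular}
\end{center}

The first group of cases covers the pairs that contain $a$. The second covers the remaining pairs that contain some $g_i$, and the third covers the pairs of outer items. The required choices exist because each pair of points lies in two sets of $\mathcal{B}$ and each set misses three points. Every listed exchange has at most six participants, so no allocation is $6$-stable. \qed

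\section{Proof of Theorem \ref{thm:search}}\label{app:search}
Fix $1/3 \le \theta < 1$, and put
\[
\varepsilon = \frac{1 - \theta}{4}, \qquad \delta = \frac{\varepsilon^2}{24}.
\]

\subsection{An Expanding Constraint Graph}
We use two known results. The first is a form of the PCP theorem.

\begin{theorem}[Feige \cite{Fei98}]\label{thm:feige}
There are a constant $\gamma_0 > 0$ and a polynomial-time reduction from \textsc{Sat} to CNF formulas with the following properties. Each clause has three distinct variables, and each variable occurs in five clauses. Satisfiable inputs give satisfiable formulas. Unsatisfiable inputs give formulas in which every assignment violates at least a $\gamma_0$ fraction of the clauses.
\end{theorem}

The \emph{$r$-fold product} of a bipartite constraint graph with sides $U_1, U_2$ and alphabet $\Sigma_0$ has sides $U_1^r, U_2^r$ and alphabet $\Sigma_0^r$. The weight of a pair is the product of the weights of its $r$ coordinates, and an edge is satisfied if all of its coordinates are.

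\begin{theorem}[Raz \cite{Raz98}]\label{thm:raz}
For every alphabet $\Sigma_0$ and all $\gamma', \delta' > 0$, there is an integer $r$ such that the $r$-fold product of every bipartite constraint graph over $\Sigma_0$ of value at most $1 - \gamma'$ has value at most $\delta'$.
\end{theorem}

\begin{lemma}\label{lem:gap}
There is a polynomial-time reduction from \textsc{Sat} to $D$-regular constraint graphs over a fixed alphabet $\Sigma$, with $D \ge 1$ polynomially bounded, such that the value is $1$ for satisfiable inputs and at most $\delta$ otherwise. Moreover, every $T \subseteq V$ satisfies
\begin{equation}\label{eq:mixing}
\sum_{u \in T} \sum_{v \in T} \omega(u,v) \le \left( \frac{|T|}{|V|} + \frac{\varepsilon}{2} \right) D\, |T|.
\end{equation}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:feige} and take the incidence graph of clauses and variables. A clause is labeled by one of its seven satisfying assignments, a variable is labeled by a truth value, and an edge demands consistency. We use a common alphabet of size seven, whose five surplus labels for a variable violate all its edges. The value is either $1$ or at most $1 - \gamma$, where $\gamma = \gamma_0/3$.

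Replace each clause by three copies and each variable by five copies, and join all copies of adjacent vertices. This preserves the value, as one sees by choosing a random copy of each vertex. The resulting bipartite graph is $15$-regular and has the same number $m$ of vertices on each side. Let $P$ be its $m \times m$ biadjacency matrix.

Let $K = \lceil 2/\varepsilon \rceil$, and let $J$ be the all-ones matrix. Give the pairs between the two sides the weights
\[
Q = mP + 15(K-1)J,
\]
where the new edges allow all label pairs. Each row and column of $Q$ sums to $D_0 = 15Km$. If the old value was $1$, so is the new one. Otherwise, every labeling violates at least $15\gamma m$ old edges, each of weight at least $m$, out of a total weight of $15Km^2$. The new value is then at most $1 - \gamma/K$. By Theorem~\ref{thm:raz}, for a constant $r$, the $r$-fold product has the required gap. It is $D$-regular with $D = D_0^r$.

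The matrices $P$, $P^{\top}$, and $J$ preserve both the span of the all-ones vector and its orthogonal complement. On the complement, $J$ vanishes and $P$ has norm at most $15$. Hence $Q$ has one singular value $D_0$, and all others are at most $D_0/K$. So $Q^{\otimes r}$ has one singular value $D$, and all others are at most $D/K$.

The eigenvalues of the weight matrix $\omega$ of the product are these singular values and their negatives, and the all-ones vector has eigenvalue $D$. Thus $f^{\top} \omega f \le (D/K) \|f\|^2$ for every $f$ orthogonal to the all-ones vector. Splitting the indicator vector of $T$ into a constant vector and such an $f$ gives \eqref{eq:mixing}.
\end{proof}

We write $\omega(v, T) = \sum_{u \in T} \omega(v,u)$.

\begin{lemma}\label{lem:prune}
In a graph from Lemma~\ref{lem:gap}, let $B \subseteq V$ satisfy $|B| \le \varepsilon |V|/8$. Then there is a non-empty set $S \subseteq V \setminus B$ such that $\omega(v, S) \ge (1 - \varepsilon) D$ for every $v \in S$.
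\end{lemma}
\begin{proof}
If $B$ is empty, take $S = V$. Otherwise, start with $T = B$. As long as some $v \notin T$ has $\omega(v, T) > \varepsilon D$, add it to $T$. Suppose that this process performs $|B|$ additions. At that moment $|T| = 2|B| \le \varepsilon |V|/4$. The left-hand side of \eqref{eq:mixing} then exceeds $2\varepsilon D |B| = \varepsilon D |T|$, whereas the right-hand side is at most $\frac{3}{4}\varepsilon D |T|$. So the process stops with $|T| < 2|B| < |V|$, and $S = V \setminus T$ has the required property.
\end{proof}

\subsection{The Market}
Take a constraint graph from Lemma~\ref{lem:gap}. Put $q = 8|\Sigma|$, and fix an integer $M > q/\varepsilon$.

For each vertex $v \in V$ and each \emph{layer} $t \in \mathbb{Z}/3\mathbb{Z}$, there is a \emph{block} $(v,t)$ with $q$ agents and $q$ items. Its agents are a \emph{leader} $x_{v,t}$ and $q - 1$ \emph{dummy agents}. It has one item $a$ for each combination of a label $\sigma(a) \in \Sigma$ and three bits $\alpha(a), \beta(a), \kappa(a)$.

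The agent graph has two kinds of edges. If $\omega(u,v) > 0$, the leaders $x_{u,t}$ and $x_{v,t}$ are joined with weight $M\omega(u,v)$. Each dummy agent of block $(v,t)$ is joined to the leader $x_{v,t+1}$ with weight $1$. Thus a dummy agent has weighted degree $1$, and a leader has weighted degree $W^* = MD + q - 1$.

The item graph has two corresponding kinds of edges. If $\omega(u,v) > 0$, an item of block $(u,t)$ and an item of block $(v,t)$ are adjacent exactly when their labels satisfy the constraint on $\{u,v\}$. An item $a$ of block $(v,t)$ and an item $a'$ of block $(v,t+1)$ are adjacent exactly when $\alpha(a) = \beta(a')$. The second rule is unambiguous because there are three layers: for two distinct layers, exactly one is the successor of the other.

Finally, number the blocks $1, \dots, L$ and put $\Gamma = 2W^* + 1$. An agent of the $i$-th block values the items of her own block at $(L+1)\Gamma$, and the items of the $j$-th block, for $j \neq i$, at $j\Gamma$. The market has polynomial size, and all its numbers are polynomially bounded.

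\begin{claim}\label{cl:valid}
In a $2$-stable allocation, every agent holds an item of her own block.
\end{claim}
\begin{proof}
Otherwise, let $i$ be the least index such that the agents of the $i$-th block do not hold exactly its items. Some agent of this block holds an item of a block $j \neq i$, and some item of this block is held by an agent of a block $j' \neq i$. By minimality, $j > i$. If these two agents swap, the valuation of the first rises from $j\Gamma$ to $(L+1)\Gamma$. That of the second rises from $i\Gamma$ to either $j\Gamma$ or $(L+1)\Gamma$. Each of them gains at least $\Gamma$ in valuation, loses at most $W^*$ in realized weight, and pays at most $W^*$. Hence the swap blocks.
\end{proof}

A core-stable allocation $\pi$ therefore defines three labelings $\sigma_t(v) = \sigma(\pi(x_{v,t}))$, one for each layer.

\begin{claim}\label{cl:decode}
If the constraint graph has value $1$ and $\pi$ is core-stable, then one of the three labelings $\sigma_t$ has value greater than $\delta$.
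\end{claim}
\begin{proof}
Let $\sigma^*$ be a labeling of value $1$, and suppose that all three labelings $\sigma_t$ have value at most $\delta$. Let $B$ be the set of vertices $v$ such that some $\sigma_t$ satisfies edges at $v$ of total weight greater than $\varepsilon D$. In each layer, the satisfied weight at a vertex is at most $\delta D$ on average. By Markov's inequality,
\[
|B| \le \frac{3\delta}{\varepsilon}\, |V| = \frac{\varepsilon}{8}\, |V|.
\]
Let $S$ be the set given by Lemma~\ref{lem:prune}.

For $v \in S$ and each layer $t$, write $a_{v,t} = \pi(x_{v,t})$. Let $a'_{v,t}$ be the item of block $(v,t)$ with
\begin{align*}
\sigma(a'_{v,t}) &= \sigma^*(v), & \alpha(a'_{v,t}) &= 1 - \beta(a_{v,t+1}),\\
\kappa(a'_{v,t}) &= 1 - \kappa(a_{v,t}), & \beta(a'_{v,t}) &= \alpha(a_{v,t-1}).
\end{align*}
The bit $\kappa$ ensures that $a'_{v,t} \neq a_{v,t}$. By Claim~\ref{cl:valid}, the holder of $a'_{v,t}$ is a dummy agent $d_{v,t}$ of the same block. Consider the exchange in which $x_{v,t}$ and $d_{v,t}$ swap, simultaneously for all $v \in S$ and all three layers $t$. No valuation changes.

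The only friend of $d_{v,t}$ is $x_{v,t+1}$. Their edge is not realized before the exchange, because $\alpha(a'_{v,t}) \neq \beta(a_{v,t+1})$. It is realized afterwards, because $\alpha(a_{v,t}) = \beta(a'_{v,t+1})$. So $d_{v,t}$ gains $1$, which exceeds her commission $\theta$.

Before the exchange, the realized weight at $x_{v,t}$ is at most $\varepsilon MD + q$, since $v \notin B$. Afterwards, all her edges to leaders $x_{u,t}$ with $u \in S$ are realized, and these have total weight at least $(1 - \varepsilon) MD$. As $1 - 2\varepsilon = \theta + 2\varepsilon$ and $\varepsilon MD > q$, her gain is at least
\[
(1 - 2\varepsilon) MD - q = \theta MD + 2\varepsilon MD - q > \theta MD + q \ge \theta W^*.
\]
The exchange is non-empty and blocks $\pi$, which is a contradiction.
\end{proof}

By Theorem~\ref{thm:exist}, the market has a core-stable allocation. Given any such allocation, compute the values of its three labelings. If the \textsc{Sat} instance is satisfiable, one of them exceeds $\delta$ by Claim~\ref{cl:decode}. If it is unsatisfiable, none does by Lemma~\ref{lem:gap}. Hence one call to \textsc{Find Core-Stable Allocation} decides \textsc{Sat}. \qed

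\end{document}
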